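# When Are Concrete Arc Probabilities Consistent? A Sharp Temperature Threshold for Variational Network Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The network discovery method of Dezfouli, Bonilla and Nock multiplies each Gaussian arc weight by a Concrete gate and reports the fitted gates as arc probabilities. The gates have one temperature $\lambda_0$ under the prior and another, $\lambda$, under the approximate posterior. We ask whether these probabilities converge to the true graph as the series grows. For a class of networks that includes every acyclic one, we prove that they do if and only if $\lambda_0<\min(\lambda/2,1)$. Equal temperatures violate this condition, as do both settings used with the method. When it fails, every fixed probability threshold yields false arcs with non-vanishing probability. Beyond the boundary we identify the limiting problem and an explicit positive floor for the probabilities of absent arcs. In linear regression this floor holds at every stationary point, for every data set. For a single coefficient and $\lambda<2$, the relaxation multiplies the BIC penalty by $(1-2\lambda_0/\lambda)_+$. With a uniform prior and equal, vanishing temperatures, it yields AIC.

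## 1 Introduction

Bayesian methods for network discovery attach a probability to each possible arc. In the LATNET model of Dezfouli, Bonilla and Nock (2017), the strength of an arc is the product of a binary gate and a Gaussian weight. To fit the model by stochastic gradients, they replace the gates by Concrete variables (Maddison et al., 2017; Jang et al., 2017). They also relax the prior, at its own temperature, so that the objective remains a lower bound on the evidence of the relaxed model.

The two temperatures are usually treated as numerical tuning parameters. However, they change the objective and hence the estimator. This raises a basic question: *given unlimited data and exact optimization, do the fitted arc probabilities recover the graph?*

**Main contribution.** We answer this for every pair of temperatures. The answer depends only on
$$\kappa=\frac{\lambda_0}{\min(\lambda,2)}.$$
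The graph is recovered if and only if $\kappa<1/2$. Below this value, the probabilities of absent arcs vanish polynomially fast. At or above it, even a threshold of $0.999$ gives false arcs with probability bounded away from zero.

**Mechanism.** With $T$ observations per node, the approximate posterior must reduce the mean square strength of an absent arc to about $1/T$. It can pin the weight near zero, which costs $\frac12\log T$ in Kullback–Leibler (KL) divergence, or it can close the gate. Closing a Bernoulli gate has bounded cost. Closing a Concrete gate costs about $\kappa\log T$. When this is the dearer option, the optimizer pins the weight and leaves the gate partly open.

**Theoretical analysis.** We prove that this comparison governs the global optimizer of the non-convex LATNET objective, even when the Fisher information is singular. We then derive the limiting problem, a floor on the probabilities, and the information criterion that the relaxation implements. We also give three changes, each of which restores consistency.

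§2 and §3 specify the model and the objective. §4 states the results for networks, and §5 those for quadratic log-likelihoods. §6 discusses related work and §7 concludes. The appendix (§8) contains all proofs.

## 2 Model Specification

There are $N\ge2$ nodes and $d=N(N-1)$ possible arcs $e=(i,j)$, $i\neq j$. We identify an $N\times N$ matrix $b$ with zero diagonal and the vector $(b_e)\in\mathbb R^d$. The norm $|\cdot|$ is Euclidean or Frobenius. When $G=(I-b)^{-1}$ exists, the LATNET likelihood of the observations at $T$ common times is
$$y\sim\mathcal N(0,\;K_f\otimes K_t+\Omega\otimes I),\qquad K_f=GG^\top,\qquad \Omega=\sigma_f^2\,Gbb^\top G^\top+\sigma_y^2I. \tag{1}$$
Here $K_t$ is the $T\times T$ kernel matrix of the node-wise Gaussian processes. We write $\Phi(b)=(K_f,\Omega)$.

The kernel, $\sigma_f\ge0$ and $\sigma_y>0$ are known. We fix $N$, let $T\to\infty$, and assume:

**(K)** The eigenvalues $\nu_1\le\dots\le\nu_T$ of $K_t$ lie in a fixed interval $[0,\bar\nu]$. Their empirical distribution converges weakly to a law $\pi$ that is not a point mass.

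By Szegő's theorem (Grenander and Szegő, 1958), (K) holds at times $1,\dots,T$ for any stationary kernel with a bounded, non-constant spectral density. This includes the squared exponential kernel.

### 2.1 Regular Networks

The data come from a network $b^*$ with arc set $S=\{e:b_e^*\ne0\}$. We call $b^*$ *regular* if:

- **(N1)** $I-a\odot b^*$ is invertible for every $a\in[0,1]^d$, where $\odot$ is the entrywise product.
- **(N2)** $\Phi(b)=\Phi(b^*)$ implies $b=b^*$.
- **(N3)** For some absent arc $e_0$, the derivatives $\partial_e\Phi(b^*)$, $e\in S\cup\{e_0\}$, are linearly independent.

The full Fisher information need not be invertible. It is singular, for example, at the empty network.

**Lemma 1.** *Every acyclic network is regular. If $\sigma_f>0$, so is every symmetric $b^*$ with simple eigenvalues, absolute row sums below one, and at least one absent arc.*

(Proof in §8.1.)

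## 3 Variational Inference

Let $\operatorname{sig}(x)=1/(1+e^{-x})$ and let $L$ be standard logistic. Under the approximate posterior $q$, the network is $B=A\odot W$, with all gates and weights independent and
$$A_e\overset{d}{=}\operatorname{sig}\big((\ell_e+L)/\lambda\big),\qquad W_e\sim\mathcal N(\mu_e,s_e^2).$$
The variational parameters are $(\ell_e,\mu_e,s_e)$. The reported arc probability is
$$p_e=\operatorname{sig}(\ell_e)=q(A_e>1/2).$$

Under the prior, the gates have location $\ell_0$ and temperature $\lambda_0$, and the weights are $\mathcal N(0,\sigma_w^2)$. These values and $\lambda$ are fixed, with $\lambda,\lambda_0>0$. Let $D(\ell)$ be the KL divergence of a posterior gate with location $\ell$ from the prior gate. The negative evidence lower bound is
$$\mathcal F(q)=-\mathbb E_q\log p(y\mid B)+\sum_e\Big[D(\ell_e)+\frac{\mu_e^2+s_e^2}{2\sigma_w^2}-\log\frac{s_e}{\sigma_w}-\frac12\Big]. \tag{2}$$
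We study any measurable $\hat q$ with $\mathcal F(\hat q)\le\inf\mathcal F+\varepsilon_T$, where $\varepsilon_T\to0$. Its parameters carry hats.

Put $r=\lambda_0/\lambda$ and $\beta=\min(1,2/\lambda)$, so that $\kappa=r/\beta$. In the usual range $\lambda\le2$, we have $\beta=1$ and $\kappa=r$. For a gate with location $\ell$, define
$$m_j(\ell)=\mathbb EA^j,\qquad V=m_2-m_1^2,\qquad R=m_1^2/m_2,\qquad \chi=V/m_1^2=1/R-1.$$

## 4 Consistency of Arc Probabilities

**Theorem 2.** *Assume (K) and let $b^*$ be regular. All convergence below is in probability.*

*(a) At all temperatures, $\mathbb E_{\hat q}B\to b^*$, and $\hat\ell_e/\log T\to1/\beta$ for every $e\in S$.*

*(b) If $\kappa<1/2$, then $\hat\ell_e/\log T\to-1/\beta$ for every $e\notin S$.*

*(c) If $\kappa\ge1/2$, then $\max(\hat\ell_e,0)=O_P(1)$ for every $e\notin S$, and for every $\tau\in(0,1)$,*
$$\liminf_{T\to\infty}\ \mathbb P\Big(\max_{e\notin S}\hat p_e>\tau\Big)>0.$$

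**Corollary 3.** *Under the same assumptions, fix $\tau\in(0,1)$. Then*
$$\mathbb P\big(\{e:\hat p_e>\tau\}=S\big)\to1\quad\text{if and only if}\quad\lambda_0<\min(\lambda/2,1).$$
*At arbitrary temperatures, either of the following changes also makes selection consistent:*

*(i) selecting the arcs with $\hat\ell_e>\sqrt{\log T}$;*

*(ii) replacing $D(\ell)$ in (2) by the KL divergence of $\mathrm{Bern}(\operatorname{sig}\ell)$ from $\mathrm{Bern}(\operatorname{sig}\ell_0)$.*

(Proofs in §8.4.) Thus present arcs are eventually ranked above absent ones at all temperatures. What can fail is the reading of $\hat p_e$ as a posterior probability. By (ii), the cause is the Concrete divergence term, which was introduced to preserve the lower bound.

### 4.1 The Limit Above the Threshold

The derivative $D'$ increases strictly from $-r$ to $r$ (Lemma 8). So, exactly when $\kappa>1/2$, there is a unique $\ell_{\min}$ with
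$$D'(\ell_{\min})=-\beta/2.\qquad\text{Put } p_{\min}=\operatorname{sig}(\ell_{\min})>0. \tag{3}$$

Let $Z_T=T^{-1/2}\nabla_b\log p(y\mid b^*)$, and let $\mathcal I$ be the limiting Fisher information per time point. For $\ell=(\ell_e)_{e\notin S}$, let $\Lambda_\ell$ be diagonal, with entries $\mathcal I_{ee}\chi(\ell_e)$ for $e\notin S$ and zero for $e\in S$. Define
$$\Psi(\ell;Z)=\sum_{e\notin S}\Big[D(\ell_e)+\frac12\log m_2(\ell_e)\Big]-\frac12Z^\top(\mathcal I+\Lambda_\ell)^{-1}Z.$$

**Theorem 4.** *Assume (K), let $b^*$ be regular and let $\kappa>1/2$. Then $(Z_T,(\hat\ell_e)_{e\notin S})$ is tight. Every subsequential limit $(Z,\ell)$ satisfies*
$$Z\sim\mathcal N(0,\mathcal I),\qquad \ell\in\arg\min\Psi(\cdot\,;Z)\quad\text{almost surely}.$$
*Moreover, $\mathbb P(\min_e\hat p_e>p_{\min}-\epsilon)\to1$ for every $\epsilon>0$.*

(Proof in §8.5.) The sample size does not appear in $\Psi$. The probabilities of absent arcs therefore behave like test statistics under a null hypothesis, and more data do not drive them to zero.

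## 5 Quadratic Log-likelihoods

The objective (2) makes sense for other likelihoods. In linear regression with known noise variance, the floor needs no asymptotics.

**Theorem 5.** *Let $-\log p(y\mid b)=\frac12b^\top Qb-g^\top b+\mathrm{const}$, with $Q\succeq0$ and all $Q_{ee}>0$, in any dimension. If $\kappa>1/2$, every stationary point of (2) has $p_e\ge p_{\min}$ for all $e$. If $\ell_0=0$ and $\lambda_0\ge\lambda$, then*
$$p_{\min}\ge\frac12-\frac{3\lambda}{8\lambda_0}.$$

For $\lambda\le2$, the floor depends on the temperatures only through their ratio. Annealing them together does not lower it. The table applies our results with $\ell_0=0$, the prior used by Dezfouli et al.

| Setting | $(\lambda_0,\lambda)$ | $\kappa$ | Fixed threshold consistent? | $p_{\min}$ |
|---|---|---|---|---|
| Their Sydney and yeast setting | $(1/2,\,2/3)$ | $3/4$ | no | $>0$ |
| Equal temperatures | $\lambda_0=\lambda\le2$ | $1$ | no | $\ge1/8$ |
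| Their brain setting | $(1,\,0.15)$ | $20/3$ | no | $>0.44$ |
| A colder prior | $(1/4,\,2/3)$ | $3/8$ | yes | no floor |

### 5.1 Relationship with Information Criteria

Take one coefficient, with $-\log p(y\mid b)=\frac T2b^2-\sqrt T\,zb+\mathrm{const}$. Here $z\sim\mathcal N(0,1)$ when $b^*=0$. BIC (Schwarz, 1978) includes the coefficient when $z^2>\log T$, and the exact unrelaxed posterior agrees to first order. AIC (Akaike, 1974) includes it when $z^2>2$.

**Theorem 6.** *There is a critical value $\zeta_T$ such that every minimizer of (2) has $p>1/2$ if $z^2>\zeta_T$, and $p\le1/2$ if $z^2<\zeta_T$.*

*(a) For fixed temperatures with $\lambda<2$, $\ \zeta_T/\log T\to(1-2\lambda_0/\lambda)_+$.*

*(b) Let $\ell_0=0$ and fix $\lambda_0/\lambda\ge1$. If $T\to\infty$ and $\lambda\to0$ at any relative speed, then $\zeta_T\to2$.*

(Proofs in §8.6.) In (b), the prior and posterior gates both converge to Bernoulli variables. Nevertheless the false inclusion rate tends to $\mathbb P(z^2>2)\approx0.157$, whereas that of the Bernoulli model tends to zero.

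## 6 Related Work

Selection consistency is known for unrelaxed variational objectives. Ormerod et al. (2017) prove it for mean-field spike-and-slab regression, and Li et al. (2026) for mixture families in high dimensions. Ray and Szabó (2022) obtain contraction rates, and Zhang and Yang (2023) relate the mean-field lower bound to BIC. None of these results covers (2).

On the relaxed side, Maddison et al. (2017) introduce the two-temperature objective. They warn against high temperatures and leave the final choice to experiment. The failure found here is different, since it can be triggered by a posterior temperature that is too low. Keeping discrete probabilities in the divergence term, as in Corollary 3(ii), goes back to Jang et al. (2017). Bai et al. (2020) prove contraction for an unrelaxed objective and conjecture that their Gumbel-softmax implementation does not harm it. Their objective and loss differ from ours, and we do not settle that conjecture. We know of no earlier consistency criterion for the Concrete objective.

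Several ideas in the proofs are borrowed. Passing to a rescaled limiting objective follows Wang and Blei (2019), and $\Psi$ resembles the objective of sparse Bayesian learning (Tipping, 2001). The conflict between consistent selection and detecting effects of size $T^{-1/2}$ is classical (Leeb and Pötscher, 2005; Yang, 2005). The acyclic case of Lemma 1 is a version of equal-variance identifiability (Peters and Bühlmann, 2014).

## 7 Conclusion & Discussion

The temperatures of a Concrete relaxation set the penalty for including an arc. For regular networks, the fitted probabilities converge to the graph exactly when $\lambda_0<\min(\lambda/2,1)$. Cooling the prior meets this condition, keeps the lower bound, and leaves the sampling of gates unchanged.

Our network results concern fixed $N$, known hyperparameters and nearly global optimizers. They do not describe data with more nodes than time points, and they do not contradict evaluations based on ranking arcs. Theorem 5 covers every dimension and every stationary point, but only for quadratic log-likelihoods. Extending it to (1) remains open.

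## 8 Proofs

The positive constants $c,C$ may change from line to line. The symbol $\asymp$ means equality up to such constant factors.

### 8.1 Proof of Lemma 1

Put $M=I-b^*$, so that $K_f^{-1}=M^\top M$. The derivative of $K_f^{-1}$ in a direction $\dot b$ is
$$-M^\top(Y+Y^\top)M,\qquad Y=\dot b\,M^{-1}. \tag{4}$$

*Acyclic case.* Order the nodes so that $b^*$ is strictly lower triangular. Then (N1) is clear.

If $b$ has the same $K_f$, then $I-b=OM$ with $O$ orthogonal. The last column of $M$ is the last basis vector, so $O_{NN}=(I-b)_{NN}=1$. Hence $O=O'\oplus1$. Induction on the leading blocks gives $O=I$, proving (N2).

If $\dot b$ is strictly lower triangular, so is $Y$, and (4) vanishes only for $\dot b=0$. This proves (N3) when some lower triangular arc is absent. Otherwise take $e_0=(1,2)$. In this direction $Y_{11}=b^*_{21}\ne0$, while directions supported on $S$ have $Y_{11}=0$.

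*Symmetric case.* The row sums give (N1). Since $Gb=G-I$ and $\sigma_f>0$, the pair $\Phi$ is an invertible affine function of $(GG^\top,G+G^\top)$. A matrix with the same symmetric part and Frobenius norm as the symmetric matrix $G$ equals $G$. This gives (N2).

If $\Phi$ has derivative zero along $\dot b$, then $\dot G=G\dot bG$ is skew-symmetric and commutes with $G$. As $G$ has simple eigenvalues, $\dot G$ is a polynomial in $G$, so it is also symmetric. Thus $\dot b=0$, which gives (N3). ∎

We need two consequences of regularity.

**Lemma 7.** *If $b^*$ is regular, then $\partial_e\Phi(b^*)\ne0$ for every $e$, and $\Phi(b_n)\to\Phi(b^*)$ implies $b_n\to b^*$.*

**Proof.** In a coordinate direction, $Y$ in (4) has rank one, so it is not skew-symmetric. For the second claim, $(I-b_n)^\top(I-b_n)\to M^\top M$. Hence $(b_n)$ is bounded and $I-b$ is invertible at each limit point $b$. Apply (N2). ∎

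### 8.2 Helper Properties of Concrete Gates

Define $u(\ell)=\log\big(m_2(0)/m_2(-|\ell|)\big)\ge0$. It measures how nearly deterministic a gate is.

**Lemma 8.**

*(i) $D(\ell)=r|\ell|+O(1)$, and $D'$ increases strictly from $-r$ to $r$. The function $D$ depends only on $r$ and $\ell_0$.*

*(ii) $0<(\log m_2)'\le\beta$. The function $R$ is strictly increasing, with $R(+\infty)=1$. If $\lambda<2$, then $R(-\infty)=0$.*

*(iii) $V\asymp e^{-u}$. For $\ell\le0$, $m_2\asymp e^{-u}$. For $\ell\ge0$, $m_2\asymp1$ and $\mathbb E(1-A)^2\asymp e^{-u}$.*

*(iv) $u\asymp|\ell|$, and $u/|\ell|\to\beta$ as $|\ell|\to\infty$. Also $r|\ell|=k(u(\ell))$, where $k(0)=0$ and $k'$ is bounded and decreases to $\kappa$.*

*(v) If $\ell_0=0$ and $r\ge1$, then $D'(\ell)/\tanh(\ell/2)\ge2r/3$ for $\ell\neq0$.*

**Proof.** (i) The bijection $A\mapsto\lambda_0\operatorname{logit}A-\ell_0$ sends the prior gate to $L$ and the posterior gate to $X=r(\ell+L)-\ell_0$. The logistic law has density $(2\cosh(x/2))^{-2}$ and entropy $2$. Therefore
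$$D(\ell)=2\,\mathbb E\log\big(2\cosh(X/2)\big)-2-\log r,\qquad D'(\ell)=r\,\mathbb E\tanh(X/2),$$
and (i) follows.

(ii) Differentiation gives $m_j'=(j/\lambda)(m_j-m_{j+1})$. Hence $0<(\log m_2)'\le2/\lambda$, and by Cauchy–Schwarz
$$(\log R)'=\frac2\lambda\Big(\frac{m_3}{m_2}-\frac{m_2}{m_1}\Big)>0.$$
Next, $m_2=\int_0^12x\operatorname{sig}(\ell-\lambda\operatorname{logit}x)\,dx$ and $\operatorname{sig}'\le\operatorname{sig}$, so $(\log m_2)'\le1$. Clearly $R(+\infty)=1$. For $0<\theta<\min(j,\lambda)$,
$$m_j\le\mathbb EA^\theta\le e^{\theta\ell/\lambda}\,\mathbb Ee^{\theta L/\lambda}=C_\theta e^{\theta\ell/\lambda}. \tag{5}$$
If $\lambda<2$, take $j=1$ and $\theta>\lambda/2$. Since $m_2\ge\operatorname{sig}(\ell)/4$, we get $R(-\infty)=0$.

(iii) Changing the sign of $\ell$ replaces $A$ by $1-A$ in law. For $\ell\le0$, we have $V=m_2(1-R)$ and $R\le R(0)<1$. These facts give (iii).

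(iv) The function $m_2$ is a convolution of two log-concave functions, so it is log-concave (Prékopa, 1973). Thus $u$ is a convex function of $|\ell|$, with slope between $(\log m_2)'(0)>0$ and $\beta$. By (5) with $j=2$, the limiting slope is $\beta$. Inverting this function gives $k$.

(v) Since $D'$ is odd, take $\ell>0$. The density of $\ell+L$ is at least as large at $x>0$ as at $-x$. So $\mathbb E\tanh(r(\ell+L)/2)\ge\mathbb E\tanh((\ell+L)/2)$. Put $\theta=\tanh(\ell/2)$ and $Y=\tanh(L/2)$, which is uniform on $(-1,1)$. The last expectation equals
$$\mathbb E\frac{\theta+Y}{1+\theta Y}=\theta\,\mathbb E\frac{1-Y^2}{1-\theta^2Y^2}\ge\frac23\theta.\qquad∎$$

### 8.3 Helper Bounds for the Likelihood

We also consider data generated with one additional weak arc. For fixed $\gamma\ge0$, let $b^\gamma$ be $b^*$ with its $e_0$ entry set to $\gamma/\sqrt T$. Let $\mathbb P_\gamma$ be the corresponding law of $y$. Put
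$$J(b)=\log\frac{p(y\mid b^\gamma)}{p(y\mid b)},\qquad \psi(b)=\min\big(|\Phi(b)-\Phi(b^\gamma)|^2,1\big).$$
By (N1), the box $\{a\odot b^*:a\in[0,1]^d\}$ has a compact convex neighborhood $U$ on which $I-b$ is invertible.

**Lemma 9.** *For each $\epsilon>0$ there are constants $c,C$, independent of $\gamma$, such that for $T\ge T_0(\gamma)$ the following hold with $\mathbb P_\gamma$-probability at least $1-\epsilon$.*

*(i) $J(b)\ge cT\psi(b)-C$ whenever $I-b$ is invertible.*

*(ii) $|\nabla J(b^\gamma)|\le C\sqrt T$. On $U$, the function $J$ and its derivatives up to order three are bounded by $CT$.*

*(iii) For every $q$, the matrix $I-B$ is almost surely invertible, and*
$$\mathbb E_qJ(B)^2\le CT^2\sum_e\big(1+\mu_e^2+s_e^2+|\mu_e|/s_e\big).$$

*In addition, $\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_0)\le C\gamma^2$. Under $\mathbb P_0$, we have $Z_T\Rightarrow\mathcal N(0,\mathcal I)$ and $\nabla^2J(b^*)/T\to\mathcal I$ in probability. The kernel of $\mathcal I$ is that of the derivative of $\Phi$ at $b^*$.*

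**Proof.** Diagonalizing $K_t$ turns (1) into independent vectors $y_j\sim\mathcal N(0,\Sigma(\nu_j))$, where $\Sigma(\nu)=\nu K_f+\Omega\succeq\sigma_y^2I$. Write $\Sigma_\circ$ for this function at $b^\gamma\in U$, and $\Theta=\Sigma^{-1}-\Sigma_\circ^{-1}$. Then
$$J(b)=\sum_j\mathrm{KL}\big(\mathcal N(0,\Sigma_\circ(\nu_j))\,\|\,\mathcal N(0,\Sigma(\nu_j))\big)+\frac12\sum_j\big\langle\Theta(\nu_j),\,y_jy_j^\top-\Sigma_\circ(\nu_j)\big\rangle.$$

(i) Each divergence equals $\frac12\sum_i(\theta_i-1-\log\theta_i)$, where the $\theta_i$ are the eigenvalues of $\Sigma^{-1}\Sigma_\circ$. Since $\theta-1-\log\theta\ge c\min((1/\theta-1)^2,1)$, it is at least $c\min(|\Sigma-\Sigma_\circ|^2,1)$. By (K), two intervals at positive distance each contain at least $cT$ of the $\nu_j$. As $\Sigma-\Sigma_\circ$ is affine in $\nu$, pairing eigenvalues from these intervals shows that the first sum is at least $cT\psi(b)$.

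The supremum and total variation of $\Theta$ on $[0,\bar\nu]$ are at most $C\sqrt{\psi(b)}$. For $\psi(b)<1$ this follows from smoothness of matrix inversion on compact sets. For $\psi(b)=1$ it holds because $\Sigma(\nu)^{-1}$ decreases in the semidefinite order, so its variation is at most $\operatorname{tr}\Omega^{-1}\le N/\sigma_y^2$.

Summation by parts now bounds the second sum in absolute value by $C\sqrt{T\psi(b)}\,\Xi$, where
$$\Xi=T^{-1/2}\max_{n\le T}\Big|\sum_{j\le n}\big(y_jy_j^\top-\Sigma_\circ(\nu_j)\big)\Big|.$$
Doob's inequality gives $\mathbb E\,\Xi^2\le C$. Thus $J(b)\ge cT\psi(b)-C\Xi^2$ for all $b$, and (i) follows.

(ii) On $U$, the function and its derivatives are bounded by $C(T+|y|^2)$, and $\mathbb E|y|^2\le CT$. The score at $b^\gamma$ is a sum of $T$ independent centered terms with bounded moments. Apply Markov's inequality.

(iii) Cramer's rule and $\Sigma\succeq\sigma_y^2I$ give
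$$|J(b)|\le C(T+|y|^2)\big(1+\log(1+|b|)+\log^-|\det(I-b)|\big),$$
where $\log^-x=\max(-\log x,0)$. Given $A$, the determinant is affine in each $W_e$ and equals $1$ at $W=0$. Introducing the weights one at a time therefore writes it as $\prod_e(1+a_eW_e)$, where $a_e$ depends only on $A$ and earlier weights.

For $a\neq0$ and $\theta\le1/2$, the set $\{x:|1+ax|<\theta\}$ is an interval of length $2\theta/|a|$ on which $|x|\ge1/(2|a|)$. If $\varphi$ is the density of $W_e$, this set has probability at most
$$4\theta\sup_x|x|\varphi(x)\le C\theta(1+|\mu_e|/s_e).$$
So each factor is almost surely nonzero, which justifies the factorization inductively. Integrating the tail bound gives $\mathbb E(\log^-|1+a_eW_e|)^2\le C(1+|\mu_e|/s_e)$, and (iii) follows.

Finally, $\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_0)=\mathbb E_\gamma J(b^*)\le C\gamma^2$ by Taylor expansion at $b^\gamma$. Lyapunov's theorem and Chebyshev's inequality give the two limits, with
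$$x^\top\mathcal Ix=\frac12\int\big|\Sigma^{-1/2}(\partial_x\Sigma)\Sigma^{-1/2}\big|^2\,d\pi(\nu)$$
evaluated at $b^*$. Since $\partial_x\Sigma$ is affine in $\nu$ and $\pi$ is not a point mass, this vanishes exactly when $\partial_x\Phi=0$. ∎

### 8.4 Proofs of Theorem 2 and Corollary 3

We drop the hats and write
$$t=\log T,\qquad u_e=u(\ell_e),\qquad w_e=-\log s_e^2,\qquad \bar b=\mathbb E_{\hat q}B.$$
If $\kappa\ge1/2$, let $\gamma$ be arbitrary and put $\Delta=\log(2+\gamma)$. If $\kappa<1/2$, let $\gamma=0$ and put $\Delta=\log t$.

**Lemma 10.** *On the event of Lemma 9, $\bar b\to b^*$ uniformly. For $T\ge T_0(\gamma)$, the following bounds hold there with $C$ independent of $\gamma$.*

*(i) $T\operatorname{Var}B_e\le C\Delta^2$ for all $e$, and $\sqrt T\,|\Phi(\bar b)-\Phi(b^\gamma)|\le C\Delta$.*

*(ii) If $e\in S$, then $\ell_e>0$ and $|u_e-t|+|w_e-t|\le C\Delta$.*

*(iii) If $e\notin S$ and $\kappa<1/2$, then $\ell_e<0$ and $|u_e-t|\le C\Delta$.*

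*(iv) If $e\notin S$ and $\kappa\ge1/2$, then $\ell_e\le C\Delta$. If $\kappa>1/2$, then also $|\ell_e|+|w_e-t|\le C\Delta$.*

**Proof.** Add the constant $\log p(y\mid b^\gamma)$ to $\mathcal F$. By Lemma 8,
$$\mathcal F(q)=\mathbb E_qJ(B)+\sum_e\Big[k(u_e)+\frac{w_e}2+\frac{\mathbb EW_e^2}{2\sigma_w^2}\Big]+O(1). \tag{6}$$

*Step 1: a comparison distribution.* Define parameters and a price $P_e$ for each arc as follows.

| Arc | Gate | $\mu_e$ | $s_e$ | $P_e$ |
|---|---|---|---|---|
| $e\in S$ | $\ell_e>0,\ u_e=t$ | $b_e^*$ | $T^{-1/2}$ | $k(t)+t/2$ |
| $e\notin S,\ \kappa\ge1/2$ | $\ell_e\ge0,\ u_e=\log(1+\gamma^2)$ | $b_e^\gamma$ | $T^{-1/2}$ | $t/2$ |
| $e\notin S,\ \kappa<1/2$ | $\ell_e<0,\ u_e=t$ | $0$ | $1/t$ | $k(t)$ |

Lemma 8(iii) gives $\mathbb E|B-b^\gamma|^2\le C/T$. On $U$, Lemma 9(ii) gives
$$J(b)\le C\sqrt T|b-b^\gamma|+CT|b-b^\gamma|^2.$$
Since $|B-A\odot b^*|\le|W-b^*|$, the event $B\notin U$ has probability at most $Ce^{-ct^2}$. By Cauchy–Schwarz and Lemma 9(iii), it contributes $o(1)$ to $\mathbb EJ(B)$. Hence $\mathbb EJ(B)\le C$, and
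$$\mathcal F(\hat q)\le\sum_eP_e+C\Delta. \tag{7}$$

*Step 2: each arc has small variance.* From now on expectations are under $\hat q$. Put
$$H=T\,\mathbb E\psi(B)+\sum_e\mathbb EW_e^2.$$
Since $w_e\ge-\log\mathbb EW_e^2$, equations (6), (7) and Lemma 9(i) give $H\le Ct$. By Lemma 7, $B\to b^*$ in $\hat q$-probability.

Let $\rho(x)=\min(x^2,1)$, and let $b,b'$ differ only in coordinate $e$. By Lemma 7, there is a fixed cube around $b^*$ inside which $|\Phi(b)-\Phi(b')|\ge c|b_e-b'_e|$, and outside which $\psi\ge c$. Therefore
$$\psi(b)+\psi(b')\ge c\,\rho(b_e-b_e')$$
whenever the common coordinates lie within the range of this cube. Under $\hat q$ they do so with probability at least $1/2$, independently of $B_e$. For an independent copy $B_e'=A_e'W_e'$, it follows that
$$\mathbb E\rho(B_e-B_e')\le CH/T.$$

We have $\rho(x+y)\le2\rho(x)+2\rho(y)$. Comparing with a third independent copy shows that $\mathbb E\rho(A_eW_e-A_eW_e')$ and $\mathbb E\rho(A_eW_e-A_e'W_e)$ are also at most $CH/T$. Since $\rho(ax)\ge a^2\rho(x)$ for $|a|\le1$,
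$$m_2(\ell_e)\,\mathbb E\rho(W_e-W_e')+V(\ell_e)\,\mathbb E\rho(W_e)\le CH/T.$$
Every Gaussian $Y$ satisfies $\mathbb E\rho(Y)\ge c\,\mathbb EY^2/(1+\mathbb EY^2)$, by the Paley–Zygmund inequality. Hence
$$\operatorname{Var}B_e=m_2(\ell_e)s_e^2+V(\ell_e)\mu_e^2\le C(1+H)^2/T. \tag{8}$$
In particular the variances vanish, so $\bar b\to b^*$.

Put $\eta=C\log(2+H)$ with $C$ large. By (8), Lemma 8(iii) and $s_e^2\le H$,
$$u_e+w_e\ge t-\eta,\qquad w_e\ge-\eta,\qquad\text{and}\quad w_e\ge t-\eta\ \text{ if }\ell_e\ge0. \tag{9}$$

Let $e\in S$. If $\ell_e\le0$, then $\bar b_e^2\le m_2\mu_e^2\le CV\mu_e^2\to0$, which is impossible. Also $|\mu_e|\ge|\bar b_e|\ge c$. So (8) and (9) give
$$\ell_e>0,\qquad u_e\ge t-\eta,\qquad w_e\ge t-\eta\qquad(e\in S). \tag{10}$$

*Step 3: no arc costs much less than its price.* Put $X_e=k(u_e)+w_e/2-P_e$. By (6), (7) and Lemma 9(i),
$$cH+\sum_eX_e\le C\Delta. \tag{11}$$

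For $e\in S$, (10) and $\kappa\le k'\le C$ give
$$X_e\ge\kappa(u_e-t)_++\tfrac12(w_e-t)_+-C\eta. \tag{12}$$

For $e\notin S$ and $\kappa\ge1/2$, the bound $k(u)\ge\kappa u$ gives
$$X_e\ge\kappa u_e+\tfrac12(w_e-t)=(\kappa-\tfrac12)u_e+\tfrac12(u_e+w_e-t). \tag{13}$$

For $e\notin S$ and $\kappa<1/2$, fix $\kappa'\in(\kappa,1/2)$. Then $k(t)-k(u)\le\kappa'(t-u)+C$ for $0\le u\le t$. By (9), $(t-u_e)_+\le w_e+\eta$. Therefore
$$X_e\ge\kappa(u_e-t)_++(\tfrac12-\kappa')(w_e+\eta)-C\eta. \tag{14}$$

By (9), each of (12)–(14) gives $X_e\ge-C\eta$. So (11) implies $cH\le C\Delta+C\log(2+H)$. Hence $H\le C\Delta$ and $\eta\le C\Delta$, and then $X_e\le C\Delta$ for every $e$.

Now (10) and (12) give (ii), while (9) and (13) give (iv). In case (iii), (14) gives $w_e\le C\Delta<t-\eta$ and $u_e\le t+C\Delta$. Then (9) forces $\ell_e<0$ and $u_e\ge t-C\Delta$.

*Step 4: the mean.* The variance bound in (i) is (8). By Markov's inequality, some value $b$ of $B$ satisfies both $T\psi(b)\le C\Delta$ and $T|b-\bar b|^2\le C\Delta^2$. For large $T$, we have $\psi(b)<1$, and $b,\bar b$ lie in $U$, where $\Phi$ is Lipschitz. This completes (i). ∎

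**Proof of Theorem 2.** Take $\gamma=0$. Since $\epsilon$ in Lemma 9 is arbitrary, Lemmas 8(iv) and 10 give (a), (b) and the first claim in (c).

For the last claim, we show that the method reacts to an arc of strength $\gamma/\sqrt T$. Let $\mathcal E$ be the event $\max_{e\notin S}\hat p_e>\tau$. Apply Lemma 9 under $\mathbb P_\gamma$ with $\epsilon=1/2$, and suppose that its event occurs but $\mathcal E$ does not. As $\chi$ is decreasing, every $e\notin S$ satisfies
$$\bar b_e^2=\frac{V(\ell_e)\mu_e^2}{\chi(\ell_e)}\le\frac{\operatorname{Var}B_e}{\chi(\operatorname{logit}\tau)}\le\frac{C_\tau\Delta^2}T.$$
Let $b^\flat$ be $\bar b$ with its entries outside $S$ set to zero. By Lemma 10(i),
$$\sqrt T\,|\Phi(b^\flat)-\Phi(b^\gamma)|\le C_\tau\log(2+\gamma). \tag{15}$$

Both points are supported on $S\cup\{e_0\}$ and tend to $b^*$. By (N3), the left side is at least $c\sqrt T|b^\flat-b^\gamma|\ge c\gamma$. The constants do not depend on $\gamma$, so we can fix $\gamma$ for which (15) is impossible. For this $\gamma$ and all large $T$, we have $\mathbb P_\gamma(\mathcal E)\ge1/2$.

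The data processing inequality gives
$$C\gamma^2\ge\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_0)\ge\mathbb P_\gamma(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2.$$
Hence $\mathbb P_0(\mathcal E)\ge\frac14e^{-2C\gamma^2}$ for all large $T$. ∎

**Proof of Corollary 3.** The equivalence and (i) follow directly from Theorem 2. For (ii), the Bernoulli divergence is bounded in $\ell$, so (6) holds with $k\equiv0$. The proof of Lemma 10 applies with $\kappa=0$, and only the upper bounds on $u_e$ are lost. We still have $u_e\ge t-C\log t$ for all $e$, with $\ell_e>0$ on $S$ and $\ell_e<0$ elsewhere. ∎

### 8.5 Proof of Theorem 4

Take $\gamma=0$. By Lemmas 7 and 9, all $\mathcal I_{ee}$ are positive. Together with (N3), this makes $\mathcal I+\Lambda_\ell$ positive definite.

*Step 1: localization.* Put $\tilde s_e=\sqrt Ts_e$. Let $\mathcal Q_C$ be the set of $q$ such that:

- $\sqrt T|\mu_e-b_e^*|\le C$ and $1/C\le\tilde s_e\le C$ for all $e$;
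- $\ell_e>0$ and $u_e\ge t-C$ for $e\in S$;
- $|\ell_e|\le C$ for $e\notin S$.

On the event of Lemma 9, $\hat q\in\mathcal Q_C$ for a suitable $C$. Only the bound on $\mu$ is not already in Lemma 10. For $e\notin S$, it follows from (8) and $V(\ell_e)\ge c$. Then (15) holds with a constant right side, and (N3) gives $|b^\flat-b^*|\le C/\sqrt T$. For $e\in S$, we have $\bar b_e=m_1\mu_e$ and $1-m_1\le C/\sqrt T$, which gives the bound.

*Step 2: an expansion, uniform on $\mathcal Q_C$.* Write
$$B^\circ=A\odot b^*,\qquad\xi=\sqrt T(B^\circ-b^*),\qquad\tilde W=\sqrt T(W-b^*),\qquad h=A\odot\tilde W.$$
Then $B=B^\circ+h/\sqrt T$, $\ |h|\le|\tilde W|$ and $\mathbb E|\xi|^2\le C$. The vector $\tilde W$ is independent of $\xi$ and is Gaussian with bounded mean and covariance.

The event $B\notin U$ has probability at most $Ce^{-cT}$, so it is negligible by Lemma 9(ii) and (iii). On its complement, expand $J$ around $B^\circ$, and then its derivatives around $b^*$. With $\mathcal I_T=\nabla^2J(b^*)/T$,
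$$J(B)=J(B^\circ)-Z_T^\top h+\xi^\top\mathcal I_Th+\tfrac12h^\top\mathcal I_Th+O\Big(\frac{|\xi|^2|h|+|\xi||h|^2+|h|^3}{\sqrt T}\Big).$$
The remainder has expectation $O(T^{-1/2})$, by independence of $\xi$ and $\tilde W$. Different arcs are independent, and
$$\operatorname{Cov}(\xi_e,h_e)=\sqrt T\,b_e^*\,V(\ell_e)\,\mathbb E\tilde W_e=O(T^{-1/2}).$$

Put $x=\mathbb E\xi+\mathbb Eh$. Then $\operatorname{Var}h_e=\tilde s_e^2+o(1)$ for $e\in S$, and $\operatorname{Var}h_e=m_2\tilde s_e^2+\chi x_e^2$ for $e\notin S$. Taking expectations and adding the divergences gives
$$\begin{aligned}\mathcal F(q)={}&\mathcal F_S+\tfrac12x^\top(\mathcal I+\Lambda_\ell)x-Z_T^\top x+\sum_{e\in S}\big[\tfrac12\mathcal I_{ee}\tilde s_e^2-\log\tilde s_e\big]\\&+\sum_{e\notin S}\big[D(\ell_e)+\tfrac12\mathcal I_{ee}m_2(\ell_e)\tilde s_e^2-\log\tilde s_e\big]+o_P(1).\end{aligned} \tag{16}$$
Up to a term independent of $q$,
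$$\mathcal F_S=\mathbb EJ(B^\circ)+Z_T^\top\mathbb E\xi-\tfrac12(\mathbb E\xi)^\top\mathcal I\,\mathbb E\xi+\sum_{e\in S}D(\ell_e).$$
This depends on $q$ only through the gates in $S$.

*Step 3: comparison.* Minimizing the explicit terms of (16) over $x$ and $\tilde s$ gives $\mathcal F_S+\Psi(\ell;Z_T)$ plus a constant.

Fix $\ell'$. Compare $\hat q$ with the distribution that has the same gates on $S$, gates $\ell'$ elsewhere, and the minimizing $x$ and $\tilde s$. Any $x$ can be obtained by a choice of $\mu$. On the event of Lemma 9, this distribution lies in some $\mathcal Q_{C'}$. The terms $\mathcal F_S$ cancel, so
$$\Psi(\hat\ell;Z_T)\le\Psi(\ell';Z_T)+o_P(1).$$
Tightness was shown in Step 1. Passing to a subsequential limit, for a countable dense set of $\ell'$, shows that $\ell$ minimizes $\Psi(\cdot\,;Z)$ almost surely.

Since $\chi$ decreases, $Z^\top(\mathcal I+\Lambda_\ell)^{-1}Z$ is nondecreasing in each $\ell_e$. At a minimizer, therefore,
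$$D'(\ell_e)\ge-\tfrac12(\log m_2)'(\ell_e)\ge-\beta/2.$$
So $\ell_e\ge\ell_{\min}$ in every subsequential limit. Together with Theorem 2(a), this proves the last claim. ∎

### 8.6 Proofs of Theorems 5 and 6

In the one-coefficient model, (2) is strictly convex in $(\mu,s)$. With $n=T\sigma_w^2$, the minimizers are $s^2=\sigma_w^2/(1+nm_2)$ and $\mu=\sqrt Tzm_1s^2$. Up to a constant, the resulting objective is
$$F(\ell)=D(\ell)+\frac12\log(1+nm_2)-\frac{z^2}2\Gamma(\ell),\qquad\Gamma=R\,\frac{nm_2}{1+nm_2}. \tag{17}$$
By Lemma 8(ii), $\Gamma$ is strictly increasing.

**Proof of Theorem 5.** With the other coordinates fixed, coordinate $e$ faces the one-coefficient problem with $T=Q_{ee}$ and some $z$. At a stationary point, $(\mu_e,s_e)$ are the minimizers above, and $F'(\ell_e)=0$. Since $\Gamma'\ge0$,
$$D'(\ell_e)\ge-\frac12\,\frac{nm_2'}{1+nm_2}\ge-\frac\beta2.$$
Thus $\ell_e\ge\ell_{\min}$. For the explicit bound, note that $\tanh(\ell/2)=2\operatorname{sig}(\ell)-1$. Then (3) and Lemma 8(v) give $\frac{2r}3(1-2p_{\min})\le\frac12$. ∎

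**Proof of Theorem 6.** The function $F$ is coercive, so it has minimizers. If $\ell_1,\ell_2$ are minimizers for $z_1^2<z_2^2$, adding the two optimality inequalities gives $\Gamma(\ell_1)\le\Gamma(\ell_2)$. Hence $\ell_1\le\ell_2$. We can take $\zeta_T$ to be the infimum of the values $z^2$ that admit a positive minimizer.

(a) Here $\kappa=r$. Let $z^2=at$, with $t=\log T$. Uniformly in $\ell$, and up to $O(1)$, the first two terms of (17) equal
$$k(u)+t/2\quad(\ell\ge0),\qquad\qquad k(u)+\tfrac12(t-u)_+\ge\min(r,\tfrac12)\,t\quad(\ell\le0).$$

Suppose $0\le a<1-2r$. On $\ell\ge0$, we have $F\ge(1-a)t/2-O(1)$. The negative $\ell$ with $u=t$ has $F\le(r+o(1))t$, which is smaller. So all minimizers are eventually negative.

Suppose $a>(1-2r)_+$. As $R(+\infty)=1$ and $R(-\infty)=0$, we can fix $\ell_1>0$ with
$$\tfrac12\big(1-aR(\ell_1)\big)<\min(r,\tfrac12)-\tfrac a2R(-\ell_1).$$
The left side is the limit of $F(\ell_1)/t$. On $(-\infty,-\ell_1]$, the ratio $F/t$ is at least the right side, up to $o(1)$. On $[-\ell_1,0]$, it is at least $(1-aR(0))/2-o(1)$, which also exceeds the left side. So all minimizers are eventually positive. This proves (a).

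(b) Fix $z$ and write $p=\operatorname{sig}(\ell)$. The function $D$ stays fixed, and $m_1,m_2\to p$ locally uniformly. Hence $F-\frac12\log n$ converges locally uniformly to
$$F_0(\ell)=D(\ell)+\tfrac12\log p-\tfrac12z^2p.$$
The minimizers are bounded below by Theorem 5. They are bounded above because, on $\ell\ge0$, we have $m_2\ge1/4$ and so $F-\frac12\log n\ge D-\log2-z^2/2$. Their limit points therefore minimize $F_0$. Now
$$F_0'(\ell)=D'(\ell)+\tfrac12(1-p)(1-z^2p).$$
At $z^2=2$, this equals $D'(\ell)-\frac12(1-p)\tanh(\ell/2)$, which has the sign of $\ell$ by Lemma 8(v). Also $F_0'$ decreases strictly in $z^2$. Thus $F_0'>0$ on $[0,\infty)$ when $z^2<2$, and $F_0'<0$ on $(-\infty,0]$ when $z^2>2$. All minimizers of $F_0$ are negative in the first case and positive in the second. Hence $\zeta_T\to2$. ∎
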